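\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cen}{\operatorname{cen}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{Sharp Existence Conditions for Bayesian Nash Equilibrium in Strongly Concave Games with Partly Singular Beliefs}
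\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su and Xu~\cite{SX} prove that a Bayesian game with compact convex action sets, strongly concave utilities and Lipschitz cross effects has a unique equilibrium if its cross-effect matrix $M$ has spectral radius $\rho(M)<1$. We determine how far existence extends in this class. Suppose that every belief has a density with respect to a fixed product measure, apart from a part of mass at most $s$. We show that the moduli and $s$ guarantee a measurable equilibrium if and only if $s\rho(M)<1$ or $\rho(M)\le1$. Sufficiency holds on all countably generated type spaces and needs no common prior. Necessity holds already in the model of Su and Xu. For Euclidean norms, a fixed number of players and $1<s\rho(M)\le2$, the normalized regret that can be guaranteed has exact order $(s\rho(M)-1)^2$. We also extend uniqueness to $\rho(M)=1$ under a strictness condition, and obtain continuous equilibria under a weaker continuity condition on beliefs.
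\end{abstract}

\section{Introduction}

A Bayesian game with a continuum of types need not have a Bayesian Nash equilibrium (BNE) in measurable strategies. Simon~\cite{Si} gives the first example, and Hellman~\cite{He} gives one without interim approximate equilibria. Simon and Tomkowicz rule out ex ante approximate equilibria, first with three players~\cite{ST} and later with two~\cite{ST2}. An existence theorem must therefore restrict the information or the utilities.

One line of work restricts the information. Milgrom and Weber~\cite{MW} and Balder~\cite{Ba} require the prior to be absolutely continuous with respect to the product of its marginals. Kojevnikov and Song~\cite{KS} extend this approach to games without a common prior. Hellman and Levy~\cite{HL} treat purely atomic beliefs with a smooth common knowledge relation. Meirowitz~\cite{Me} and Guo et al.~\cite{GXZ} obtain continuous equilibria when optimal responses are equicontinuous in the type.

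A second line restricts the utilities. Van Zandt~\cite{VZ} uses supermodularity, Ui~\cite{Ui} monotonicity of the payoff gradient, and Einy and Haimanko~\cite{EH} a concave potential. The closest work to ours is Su and Xu~\cite[Theorem~4.1]{SX}. They form the matrix $M$ whose $(i,j)$ entry is the effect of player $j$'s action on player $i$'s marginal utility, divided by player $i$'s own curvature. If $\rho(M)<1$, Banach's theorem gives a unique BNE, which is continuous when beliefs are setwise continuous. Tao and Xu~\cite{TX} use a condition of the same kind for uniqueness among risk-averse players.

In this paper, we quantify the trade-off between the two kinds of restriction, under the strong concavity and Lipschitz assumptions of \cite{SX}. Let $s_i$ bound the mass of the part of player $i$'s belief that has no density, and let $S=\mathrm{diag}(s_1,\dots,s_n)$. The contributions are the following.

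\begin{itemize}
\item \textbf{Existence of BNE.} A pure BNE, optimal at every type, exists if $\rho(SM)<1$ or $\rho(M)\le1$ (Theorem~\ref{thm:exist}). The first condition is that of \cite{SX} when $S=I$, and it holds for every $M$ in the absolutely continuous case $S=0$. The second covers nonexpansive responses under arbitrary beliefs. Type spaces may be unbounded, a case left open in \cite{SX}, and each action space may carry any norm. For Euclidean norms we also bound the attainable regret without any spectral condition.

\item \textbf{Uniqueness and continuity.} Uniqueness persists at $\rho(M)=1$ if each critical group of players has one member whose concavity inequality holds with slack. For compact types and continuous utilities, continuity of the equilibria needs only weak continuity of the part without a density, together with setwise continuity of the rest. This holds when $\rho(SM)<1$ and under the uniqueness condition (Theorem~\ref{thm:unique}).

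\item \textbf{Sharpness.} For every choice of moduli and every common bound $s_i=s$, the existence condition is necessary (Theorem~\ref{thm:sharp}). In particular, on the critical curve $s\rho(M)=1$ existence is guaranteed only at $s=1$. Just above this curve, the quadratic order of our regret bound is optimal.
\end{itemize}

Section~\ref{se:model} describes the model, and Section~\ref{se:lip} gives estimates for optimal responses. Section~\ref{se:exist} proves the positive results and Section~\ref{se:sharp} the converse. Section~\ref{se:end} lists open questions. Auxiliary results are in the Appendix.

We write $\|\cdot\|$ for the norm on an action space, $\|\cdot\|_*$ for its dual, and $\co K$ for the convex hull of $K$. For a profile of functions $f$ and a positive vector $w$, let $\|f_i\|_\infty:=\sup_{\theta_i}\|f_i(\theta_i)\|$ and $\|f\|_{\infty,w}:=\max_i\|f_i\|_\infty/w_i$. The projection of $\R$ onto $[-1,1]$ is denoted by $\Pi$.

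\section{The Model}\label{se:model}

The players are $i\in N:=\{1,\dots,n\}$, where $n\ge2$. Player $i$ has a type space $\Theta_i$ with a countably generated $\sigma$-algebra, and a nonempty compact convex action set $\A_i\subset\R^{z_i}$. Each $\R^{z_i}$ carries a fixed norm. With $\Theta:=\prod_i\Theta_i$ and $\A:=\prod_i\A_i$, the utility of player $i$ is $u_i:\A\times\Theta\to\R$. Its belief is a probability kernel $\eta_i(\cdot\mid\theta_i)$ from $\Theta_i$ to $\Theta_{-i}$. The beliefs need not come from a common prior.

Let $\F$ be the set of profiles of measurable maps $f_i:\Theta_i\to\A_i$. We do not identify maps that agree almost everywhere. The expected utility is
\[
\phi_i(a_i,f,\theta_i):=\int_{\Theta_{-i}}u_i(a_i,f_{-i}(\theta_{-i}),\theta)\,\eta_i(d\theta_{-i}\mid\theta_i).
\]

\begin{definition}[Regret and BNE]\rm
The \emph{regret} of type $\theta_i$ at $f\in\F$ is
$\max_{a_i\in\A_i}\phi_i(a_i,f,\theta_i)-\phi_i(f_i(\theta_i),f,\theta_i)$.
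The profile $f$ is a \emph{BNE} if every type of every player has zero regret.
\end{definition}

\begin{definition}[Singular mass]\rm
The beliefs have \emph{singular mass at most} $(s_1,\dots,s_n)\in[0,1]^n$ if there are probability measures $\nu_j$ on $\Theta_j$, measurable functions $p_i:\Theta\to\R_+$ and nonnegative kernels $\zeta_i$ such that, for all $i$ and $\theta_i$,
\begin{equation}\label{eq:split}
\eta_i(d\theta_{-i}\mid\theta_i)=p_i(\theta)\,\nu_{-i}(d\theta_{-i})+\zeta_i(d\theta_{-i}\mid\theta_i),
\qquad \zeta_i(\Theta_{-i}\mid\theta_i)\le s_i,
\end{equation}
where $\nu_{-i}:=\bigotimes_{j\ne i}\nu_j$.
\end{definition}

Such a decomposition always exists, since one may take $p_i=0$ and $s_i=1$. We fix one and put $S:=\mathrm{diag}(s_1,\dots,s_n)$. As an illustration, suppose that types are independent with probability $1-s$, and otherwise follow an arbitrary joint law with the same marginals. Then one may take $s_i=s$.

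By the \emph{standard model} we mean the setting of \cite{SX}. There the norms are Euclidean, the $\Theta_i$ are compact convex subsets of Euclidean spaces, the $u_i$ are continuous, and the beliefs are conditional distributions of a common prior $\eta$ with full support.

\section{Lipschitz continuity of optimal responses}\label{se:lip}

\begin{assumption}\label{as:reg}
For $i\in N$: (a) $u_i$ is differentiable in $a_i$, and both $u_i$ and $\nabla_{a_i}u_i$ are continuous in $a$ and measurable in $\theta$; (b) $\sup_{a\in\A}(|u_i|+\|\nabla_{a_i}u_i\|_*)$ is $\eta_i(\cdot\mid\theta_i)$-integrable for each $\theta_i$.
\end{assumption}

\begin{assumption}\label{as:mod}
There are $\sigma_i>0$ and $\tau_{ij}\ge0$ such that, for all $i\in N$, $a,a'\in\A$ and $\theta\in\Theta$,
\begin{align}
\big(\nabla_{a_i}u_i(a_i',a_{-i},\theta)-\nabla_{a_i}u_i(a,\theta)\big)^\top(a_i'-a_i)&\le-\sigma_i\|a_i'-a_i\|^2,\label{eq:conc}\\
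\|\nabla_{a_i}u_i(a_i,a_{-i}',\theta)-\nabla_{a_i}u_i(a,\theta)\|_*&\le\sum_{j\ne i}\tau_{ij}\|a_j'-a_j\|.\label{eq:cross}
\end{align}
\end{assumption}

Both assumptions follow from Assumptions~3.1--3.2 of \cite{SX}. For the integrability of the gradient, fix $a_{-i}$, cover $\A_i$ by finitely many of the neighborhoods provided there, and use \eqref{eq:cross}.

The \emph{cross-effect matrix} $M$ has entries $M_{ii}:=0$ and $M_{ij}:=\tau_{ij}/\sigma_i$. A \emph{class} is a strongly connected component $C$ of the directed graph $\{(i,j):M_{ij}>0\}$. We write $M_C$ and $S_C$ for the corresponding principal submatrices.

We will let the two parts of \eqref{eq:split} face different strategies. Let $\Y_j$ be the set of probability kernels from $\Theta_j$ to $\A_j$, modulo $\nu_j$-null sets, with the weak topology of Lemma~\ref{lem:young}. Put $\Y:=\prod_j\Y_j$, and let $\delta_f\in\Y$ be the profile of Dirac kernels of $f\in\F$. For $y\in\Y$, define
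\begin{align}
\phi_i^y(a_i,f,\theta_i):={}&\int_{\Theta_{-i}}\int_{\A_{-i}}u_i(a_i,a_{-i},\theta)\prod_{j\ne i}y_j(da_j\mid\theta_j)\;p_i(\theta)\,\nu_{-i}(d\theta_{-i})\nonumber\\
&+\int_{\Theta_{-i}}u_i(a_i,f_{-i}(\theta_{-i}),\theta)\,\zeta_i(d\theta_{-i}\mid\theta_i).\label{eq:frozen}
\end{align}
By dominated convergence, $\phi_i$ and $\phi_i^y$ may be differentiated in $a_i$ under the integrals. Each averages $u_i$ with total mass one, so each is $\sigma_i$-strongly concave in $a_i$. Denote their unique maximizers by $\Psi_i(f)(\theta_i)$ and $\Psi_i^y(f)(\theta_i)$. The measurable maximum theorem~\cite[Theorem~18.19]{AB} shows that $\Psi$ and $\Psi^y$ map $\F$ into $\F$. The BNEs are the fixed points of $\Psi$, and
\begin{equation}\label{eq:diag}
\Psi(f)=\Psi^{\delta_f}(f)\quad\text{at every type.}
\end{equation}

The first estimate below is the one used in \cite[Theorem~3.1]{SX}.

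\begin{proposition}\label{prop:lip}
Let Assumptions~\ref{as:reg}--\ref{as:mod} hold.
\begin{itemize}
\item[(i)] For all $f,g\in\F$, $i\in N$ and $\theta_i\in\Theta_i$,
\begin{equation}\label{eq:lip}
\|\Psi_i(f)(\theta_i)-\Psi_i(g)(\theta_i)\|\le\sum_{j\ne i}M_{ij}\int\|f_j(\theta_j)-g_j(\theta_j)\|\,\eta_i(d\theta_{-i}\mid\theta_i).
\end{equation}
The same inequality holds for $\Psi^y$ with $\zeta_i$ in place of $\eta_i$.
\item[(ii)] If $f^k\to f$ pointwise and $y^k\to y$ in $\Y$, then $\Psi(f^k)\to\Psi(f)$ and $\Psi^{y^k}(f^k)\to\Psi^y(f)$ pointwise.
\end{itemize}
\end{proposition}

\pf Let $b$ and $b'$ maximize over $\A_i$ two differentiable $\sigma_i$-strongly concave functions $\varphi$ and $\psi$, respectively. The first-order conditions give
\begin{equation}\label{eq:basic}
\sigma_i\|b'-b\|^2\le(\nabla\psi(b)-\nabla\psi(b'))^\top(b'-b)\le\|\nabla\psi(b)-\nabla\varphi(b)\|_*\,\|b'-b\|.
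\end{equation}
Together with \eqref{eq:cross}, this proves (i).

By (i) and bounded convergence, $\Psi(f^k)-\Psi(f)$ and $\Psi^{y^k}(f^k)-\Psi^{y^k}(f)$ tend to zero pointwise. Fix $\theta_i$ and put $b=\Psi_i^y(f)(\theta_i)$. Lemma~\ref{lem:young} gives $\nabla_{a_i}\phi_i^{y^k}(b,f,\theta_i)\to\nabla_{a_i}\phi_i^y(b,f,\theta_i)$. Hence $\Psi_i^{y^k}(f)(\theta_i)\to b$ by \eqref{eq:basic}, which proves (ii). \epf

\section{Existence and uniqueness}\label{se:exist}

\subsection{Measurable BNE}

\begin{theorem}[Existence of exact and approximate BNE]\label{thm:exist}
Let Assumptions~\ref{as:reg}--\ref{as:mod} hold, and let the beliefs satisfy \eqref{eq:split}.
\begin{itemize}
\item[(i)] If every class $C$ satisfies $\rho(S_CM_C)<1$ or $\rho(M_C)\le1$, then a BNE exists. In particular, a BNE exists if
\[
\rho(SM)<1\qquad\text{or}\qquad\rho(M)\le1.
\]
\item[(ii)] Let the norms be Euclidean, and let $\A_i$ lie in a ball of radius $R_i$. For every $r\ge1$ with $r>\rho(SM)$, there is $f\in\F$ at which every type of each player $i$ has regret at most $\frac12\sigma_iR_i^2(r-1)^2$.
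\end{itemize}
\end{theorem}

The two conditions in Part~(i) need different arguments. For the first, we apply Banach's theorem inside a compactness argument, following Krasnosel'skii's idea~\cite{Kr}. The compactness is that of \cite{MW,Ba}.

For the second, $\Psi$ is only nonexpansive in a supremum norm. We shrink invariant sets by passing to their centers, an idea from Kirk~\cite{Ki} that Sine~\cite{Sn} and Soardi~\cite{So} used for supremum norms. Their results do not apply directly, because $\F$ is in general neither weakly compact nor order complete. Our proof uses only countable operations on strategies, which preserves measurability at every type. With a common prior and Euclidean norms, the condition $\rho(M_C)\le1$ implies weighted monotonicity within $C$, so equilibria up to null sets could also be obtained from variational inequalities as in \cite{Ui}. Neither restriction is needed here.

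\medskip
\pf \underline{Part (i)}. \emph{Step 1: the case $\rho(SM)<1$.} The vector $w:=\sum_{k\ge0}(SM)^k\mathbf 1$ is positive and satisfies $SMw\le\alpha w$ for some $\alpha<1$. By Proposition~\ref{prop:lip}(i), every $\Psi^y$ is an $\alpha$-contraction of the bounded complete space $(\F,\|\cdot\|_{\infty,w})$. Let $f^y$ be its fixed point.

Fix $f^0\in\F$. The iterates $(\Psi^y)^m(f^0)$ converge to $f^y$ uniformly in $y$ and in the type. By Proposition~\ref{prop:lip}(ii) and induction, the value of each iterate at a given type is continuous in $y$. Thus $y^k\to y$ implies $f^{y^k}\to f^y$ pointwise. By dominated convergence, $y\mapsto\delta_{f^y}$ is a continuous self-map of $\Y$. Lemma~\ref{lem:young} and the Schauder--Tychonoff theorem give $y$ with $y=\delta_{f^y}$. By \eqref{eq:diag}, $\Psi(f^y)=\Psi^y(f^y)=f^y$.

\emph{Step 2: the case $Mw\le w$ for some positive $w$.} Dividing player $i$'s norm by $w_i$ replaces $M_{ij}$ by $M_{ij}w_j/w_i$. We may therefore assume that the row sums of $M$ are at most one. Diameters in $\F$ are taken in $\|\cdot\|_{\infty,\mathbf 1}$.

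Take the center maps of Lemma~\ref{lem:center}, with a constant $\gamma<1$ common to all players. The \emph{center} of $f^1,\dots,f^l\in\F$ is the profile
$\theta_i\mapsto\cen\{f_i^1(\theta_i),\dots,f_i^l(\theta_i)\}$.
Since $\cen$ is continuous, this profile belongs to $\F$, and the operation preserves pointwise convergence. Call a nonempty set $E\subset\F$ \emph{admissible} if it is closed under $\Psi$, under centers, and under pointwise limits of sequences. The set $\F$ is admissible.

We claim that every admissible $E$ of diameter $d$ contains an admissible set of diameter at most $\gamma d$.

Choose a nonempty countable set $B_0\subset E$ closed under $\Psi$ and centers. Let $B_{m+1}$ be the closure of $\Psi(B_m)$ under centers. Then $B_1\subset B_0$, and inductively $B_{m+1}\subset B_m$. So every $B_m$ is countable and closed under both operations.

Let $\overline B_m\subset E$ be the smallest set that contains $B_m$ and is closed under pointwise limits of sequences. This set is admissible. Indeed, fix all arguments but one of $\Psi$ or of a center operation. The values of the remaining argument for which the result lies in $\overline B_m$ form a set closed under pointwise limits. We may therefore enlarge the range of the arguments from $B_m$ to $\overline B_m$, one at a time.

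Let $K_i^m(\theta_i)$ be the closure of $\{f_i(\theta_i):f\in B_m\}$. Every member of $\overline B_m$ takes its values in these compact sets. As $m$ grows they decrease, so they converge in the Hausdorff metric to
\[
K_i(\theta_i):=\bigcap_mK_i^m(\theta_i),
\]
which is nonempty and has diameter at most $d$. Put $g_i^m(\theta_i):=\cen K_i^m(\theta_i)$ and $g_i(\theta_i):=\cen K_i(\theta_i)$. The profile $g^m$ is the pointwise limit, as $l\to\infty$, of the center of the first $l$ members of an enumeration of $B_m$. Hence $g^m\in\overline B_m$. Since $g^m\to g$ pointwise, $g\in\bigcap_m\overline B_m$. Define
\[
E':=\Big\{h\in\bigcap_m\overline B_m:\ \max_{b\in K_i(\theta_i)}\|h_i(\theta_i)-b\|\le\gamma d\ \text{ for all }i,\theta_i\Big\}.
\]
By Lemma~\ref{lem:center}, $g\in E'$. Members of $E'$ take their values in $K_i(\theta_i)$, so $\diam E'\le\gamma d$. The displayed constraints are closed and convex, so $E'$ is closed under centers and pointwise limits.

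It remains to show that $\Psi(E')\subset E'$. For $h\in\F$, put
\[
r_i^m(h,\theta_i):=\sup_{f\in B_m}\|h_i(\theta_i)-f_i(\theta_i)\|.
\]
This function is measurable in $\theta_i$, and it decreases to $\max_{b\in K_i(\theta_i)}\|h_i(\theta_i)-b\|$. At each type, the values of $B_{m+1}$ lie in the convex hull of the values of $\Psi(B_m)$. Therefore \eqref{eq:lip} gives
\[
r_i^{m+1}(\Psi(h),\theta_i)\le\sum_{j\ne i}M_{ij}\int r_j^m(h,\theta_j)\,\eta_i(d\theta_{-i}\mid\theta_i).
\]
For $h\in E'$, the limit of the right side is at most $\gamma d$ by bounded convergence. Thus $\Psi(h)\in E'$, and the claim is proved.

The claim yields nested admissible sets $E^k$ whose diameters tend to zero. Any sequence $f^k\in E^k$ converges uniformly to a profile $f^*$. Both $f^*$ and $\Psi(f^*)$ lie in every $E^k$, so they coincide.

\emph{Step 3: the general case.} Order the classes so that $M_{ij}=0$ whenever the class of $j$ comes after that of $i$. We construct the strategies in this order. For a class $C$, substitute into $u_i$, $i\in C$, the strategies already found for earlier classes and arbitrary constant strategies for later ones. Give each player outside $C$ a single action and zero utility.

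The resulting game satisfies Assumptions~\ref{as:reg}--\ref{as:mod}, and its matrix is $M_C$ padded with zeros. If $\rho(S_CM_C)<1$, Step~1 applies. If $\rho(M_C)\le1$, Step~2 applies with $w$ equal to a positive Perron vector on $C$ and to one elsewhere. By \eqref{eq:lip}, later choices do not alter the optimal responses of the players in $C$. The final profile is therefore a BNE.

\underline{Part (ii)}. Let $c_i$ be the center of the ball and put $\lambda_i:=(r-1)\sigma_i$. The game with utilities $u_i-\frac{\lambda_i}2\|a_i-c_i\|^2$ has cross-effect matrix $M/r$, so it has a BNE $f$ by Part~(i). Fix $\theta_i$ and write $b=f_i(\theta_i)$. The first-order condition gives $\nabla_{a_i}\phi_i(b,f,\theta_i)^\top(a_i-b)\le\lambda_iR_i\|a_i-b\|$ for all $a_i\in\A_i$. By strong concavity,
\[
\phi_i(a_i,f,\theta_i)-\phi_i(b,f,\theta_i)\le\lambda_iR_i\|a_i-b\|-\frac{\sigma_i}2\|a_i-b\|^2\le\frac{\lambda_i^2R_i^2}{2\sigma_i},
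\]
which is the stated bound. \epf

\subsection{Unique and continuous BNE}

We say that player $i$ has \emph{slack} if, for every $r>0$, there is $\delta>0$ such that \eqref{eq:conc} holds with $\sigma_i+\delta$ whenever $\|a_i'-a_i\|\ge r$. If $\Theta$ is compact and $\nabla_{a_i}u_i$ is jointly continuous, this just says that \eqref{eq:conc} is strict for $a_i'\ne a_i$. The condition plays the role of strict nonexpansiveness in Edelstein's theorem~\cite{Ed}.

\begin{theorem}[Uniqueness and continuity]\label{thm:unique}
Let Assumptions~\ref{as:reg}--\ref{as:mod} hold.
\begin{itemize}
\item[(i)] Suppose that $\rho(M)\le1$ and that every class with $\rho(M_C)=1$ contains a player with slack. Then the BNE is unique, and $\Psi^k(f)$ converges to it uniformly for every $f\in\F$.
\item[(ii)] Let the $\Theta_i$ be compact metric spaces and the $u_i$ be continuous. In \eqref{eq:split}, let $p_i(\theta_i,\cdot)\nu_{-i}$ be setwise continuous and $\zeta_i(\cdot\mid\theta_i)$ be weakly continuous in $\theta_i$. If $\rho(SM)<1$, or if the hypothesis of (i) holds, then a BNE exists and every BNE is continuous.
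\end{itemize}
\end{theorem}

\pf \underline{Part (i)}. The numbers $D_i^k:=\sup_{f,g\in\F}\|\Psi^k(f)_i-\Psi^k(g)_i\|_\infty$ decrease in $k$ to limits $D_i$, and $D\le MD$ by \eqref{eq:lip}. A BNE exists by Theorem~\ref{thm:exist}, so it suffices to show that $D=0$.

Otherwise, let $C$ be the first class, in the order of Step~3, with $D_C\ne0$. Then $D_C\le(MD)_C=M_CD_C$. Multiplying by a positive left Perron vector shows that $\rho(M_C)=1$ and $D_C=M_CD_C$. By irreducibility, $D_C$ is positive. Take $i\in C$ with slack, and take $\delta$ corresponding to $r=D_i/2$. For two optimal responses at distance at least $r$, inequality \eqref{eq:basic} holds with $\sigma_i+\delta$. Hence
\[
D_i^{k+1}\le\max\Big\{\frac{D_i}2,\ \frac{\sigma_i}{\sigma_i+\delta}(MD^k)_i\Big\}.
\]
Letting $k\to\infty$ gives $D_i<D_i$, a contradiction.

\underline{Part (ii)}. Let $f$ be continuous, let $y\in\Y$, and let $(a_i^k,\theta_i^k)\to(a_i,\theta_i)$. Then $u_i(a_i^k,\cdot,\theta_i^k,\cdot)$ converges uniformly to $u_i(a_i,\cdot,\theta_i,\cdot)$. In \eqref{eq:frozen}, the limiting function integrated against $p_i\nu_{-i}$ is bounded and measurable, and the one integrated against $\zeta_i$ is continuous. So $\phi_i^y$ is continuous in $(a_i,\theta_i)$. By Berge's theorem, $\Psi^y(f)$ is continuous, and by \eqref{eq:diag} so is $\Psi(f)$.

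Let $f^*$ be a BNE and $f^0$ a constant profile. If $\rho(SM)<1$, then $f^*$ is the fixed point of the contraction $\Psi^{\delta_{f^*}}$. It is thus the uniform limit of the continuous iterates starting at $f^0$. Under the hypothesis of (i), it is the uniform limit of $\Psi^k(f^0)$. \epf

\begin{remark}\rm
These theorems contain the existence, pointwise uniqueness and continuity assertions of \cite[Theorem~4.1]{SX}. Only continuity needs comment. Consider the standard model with setwise continuous beliefs. Let $\nu_j$ be the marginals of $\eta$, and let $\eta^{-i}$ be its marginal on $\Theta_{-i}$. If $\eta^{-i}(B)=0$, the continuous function $\eta_i(B\mid\cdot)$ vanishes almost everywhere, and hence everywhere. So every belief of player $i$ is absolutely continuous with respect to $\eta^{-i}$, and $\eta\ll\nu_i\otimes\eta^{-i}$. Taking marginals successively gives $\eta\ll\bigotimes_j\nu_j$. Thus \eqref{eq:split} holds with $\zeta_i=0$, and Theorem~\ref{thm:unique}(ii) applies for every $M$.
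\end{remark}

\begin{example}[Bayesian Cournot game]\rm
Let $\A_i=[0,\overline a]$ and $u_i=a_i(\alpha-\beta\sum_ja_j)-c_i(a_i,\theta_i)$, where $\beta>0$. Suppose that types are compact, costs are convex in $a_i$, and costs and marginal costs are jointly continuous. Then $\sigma_i=2\beta$, $\tau_{ij}=\beta$ and $\rho(M)=(n-1)/2$. With these moduli, the condition $\rho(M)<1$ covers only two firms. For three firms, Theorem~\ref{thm:exist} gives a BNE under arbitrary, possibly inconsistent, beliefs. It is unique if one firm has strictly increasing marginal cost at every type. For $n$ firms, a BNE exists whenever $\max_is_i<2/(n-1)$.
\end{example}

\begin{example}[Slack cannot be omitted]\rm
Let $n=2$ and $\Theta_i=\A_i=[-1,1]$, and let each player be certain that the two types are equal. These beliefs are weakly continuous. Take $u_1=-a_1^2/2+a_1(a_2+\theta_1)$ and $u_2=-a_2^2/2+a_1a_2$, so that $\rho(M)=1$. The equilibrium conditions are $f_2=f_1$ and $f_1(x)=\Pi(f_1(x)+x)$. Thus $f_1(x)=\sgn x$ for $x\ne0$, while $f_1(0)$ is arbitrary. There are many BNEs and none is continuous.
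\end{example}

\section{Sharpness of the existence conditions}\label{se:sharp}

In this section players may also use behavioral strategies, that is, kernels from types to actions with independent randomization. The \emph{ex ante regret} of a player is the largest gain in expected utility under the common prior that a unilateral deviation can achieve.

\begin{theorem}[Exact existence region]\label{thm:sharp}
Fix $n\ge2$, moduli $\sigma_i>0$ and $\tau_{ij}\ge0$, and $s\in[0,1]$. Let $\mathcal G$ be the family of games that satisfy Assumptions~\ref{as:reg}--\ref{as:mod} with these moduli and have singular mass at most $(s,\dots,s)$. Every game in $\mathcal G$ has a BNE if and only if
\begin{equation}\label{eq:region}
s\rho(M)<1\qquad\text{or}\qquad\rho(M)\le1.
\end{equation}
If \eqref{eq:region} fails, $\mathcal G$ contains a game of the standard model, with action sets $[-R_i,R_i]$ and $R_i>0$, that has the following property.
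\begin{itemize}
\item[(i)] If $s\rho(M)>1$, the utilities are polynomials, and at every behavioral profile some player $i$ has ex ante regret at least
\[
10^{-12}\,n^{-2}\,\sigma_iR_i^2\,\min\{s\rho(M)-1,\,1\}^2.
\]
\item[(ii)] If $s\rho(M)=1$ and $s<1$, at every behavioral profile some player has positive ex ante regret.
\end{itemize}
\end{theorem}

Measure player $i$'s regret in units of $\sigma_iR_i^2$, and let $1<s\rho(M)\le2$. By Part~(i) and Theorem~\ref{thm:exist}(ii), the infimum of the regret levels attainable in all Euclidean games of $\mathcal G$ lies between $10^{-12}n^{-2}(s\rho(M)-1)^2$ and $\frac12(s\rho(M)-1)^2$. The game in Part~(ii) has profiles with arbitrarily small regret at every type, but it has no equilibrium even up to null sets.

We first prove a lemma. Shifts on a tree and induction on the depth of cylinder sets were used by Simon and Tomkowicz~\cite{ST} with a parity rule. We use a majority rule, which is compatible with linear responses, and exploit the noise sensitivity of recursive majority (see \cite{BKS}). Small steps bring the Lipschitz constant close to one, a familiar device in the minimal displacement problem of Goebel~\cite{Go}.

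Let $V$ be the set of finite words over $\{1,2,3\}$, and give $X:=[-1,1]^V$ the product $\mathbb P$ of uniform distributions. Put $\xi(x):=x_\emptyset$ and $(T_kx)_v:=x_{kv}$. Then $\xi,T_1,T_2,T_3$ are independent, and each $T_k$ preserves $\mathbb P$. For $g:X\to[-1,1]$, let
\[
G(g):=\xi-\sum_{k=1}^3g\circ T_k.
\]

\begin{lemma}\label{lem:tree}
For every measurable $g:X\to[-1,1]$ and every $t\in(0,1]$,
\[
\E\,|\Pi(g+tG(g))-g|\ge10^{-5}t.
\]
\end{lemma}

\pf Since $\xi$ has density $1/2$ and is independent of the $T_k$,
\begin{equation}\label{eq:anti}
\mathbb P(|G(g)|\le c)\le c\qquad\text{for all }c\ge0.
\end{equation}
Let $h:=\sgn G(g)$ and $\hat h:=\sgn G(h)$, with $\sgn0:=1$. Put $e:=\E|h-g|$ and $\epsilon:=\mathbb P(h\ne\hat h)$. If $h\ne\hat h$, then $\xi$ lies between $\sum_kg\circ T_k$ and $\sum_kh\circ T_k$. Hence $\epsilon\le3e/2$.

We claim that $\epsilon>1/50$. Suppose not. Almost surely $|\xi|<1$, and then
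\[
\hat h=-\Maj(h\circ T_1,h\circ T_2,h\circ T_3),\qquad\Maj(a,b,c):=\tfrac12(a+b+c-abc).
\]
With $\mu:=\E h$, this gives $\E\hat h=-(3\mu-\mu^3)/2$. So $2|\mu|\le|\E h-\E\hat h|\le2\epsilon$.

Let $\mathcal B_m$ be generated by the coordinates $x_v$ with $v$ of length less than $m$. Put $h_m:=\E[h\mid\mathcal B_m]$ and $\kappa_m:=\E h_m^2$. By independence and multilinearity,
\[
\E[\hat h\mid\mathcal B_{m+1}]=-\Maj(h_m\circ T_1,h_m\circ T_2,h_m\circ T_3).
\]
The second moment of this function is $\frac34\kappa_m+\frac14\kappa_m^3+\frac32\mu^2(1-\kappa_m)$. It differs from $\kappa_{m+1}$ by at most $2\E|h-\hat h|=4\epsilon$. Thus $\kappa_m\le1/2$ implies
\[
\kappa_{m+1}\le\tfrac{13}{32}+\tfrac32\epsilon^2+4\epsilon<\tfrac12.
\]
As $\kappa_0=\mu^2\le1/2$, all $\kappa_m$ are at most $1/2$. But $\kappa_m\to\E h^2=1$ by martingale convergence. This proves the claim, and so $e>1/75$.

Finally, $|\Pi(g+tG(g))-g|=\min\{t|G(g)|,|h-g|\}$. Put $c:=e/4\le1/2$. Where $|G(g)|>c$, this minimum is at least $\frac{tc}2|h-g|$. By \eqref{eq:anti}, its expectation is at least $\frac{tc}2(e-2c)=te^2/16>t/90000$. \epf

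\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.}
Condition \eqref{eq:region} is sufficient by Theorem~\ref{thm:exist}. If it fails, we are in case (i) or (ii), and $\rho:=\rho(M)>1$.

Choose a class $C$ with $\rho(M_C)=\rho$ and a positive vector $(R_i)_{i\in C}$ with $M_CR=\rho R$. The matrix
\[
P_{ij}:=\frac{M_{ij}R_j}{\rho R_i},\qquad i,j\in C,
\]
is stochastic and irreducible, with zero diagonal. Let $\pi$ be its stationary distribution. Relabel the players so that $1\in C$ and $\pi_1\ge1/n$.

For $i\notin C$, put $R_i=1$ and $u_i=-\sigma_ia_i^2/2$. For $i\in C$, use the scaled action $b_i:=a_i/R_i\in[-1,1]$ and a utility of the form
\begin{equation}\label{eq:form}
u_i=\sigma_iR_i^2\Big(-\tfrac12b_i^2+b_iL_i\big((b_j)_{j\in C\setminus\{i\}},\theta\big)\Big).
\end{equation}
Assumption~\ref{as:mod} holds with the given moduli if $L_i$ is $\rho P_{ij}$-Lipschitz in each $b_j$. If $\ell_i(\theta_i)$ denotes the conditional expectation of $L_i$, the optimal scaled action is $\Pi(\ell_i(\theta_i))$.

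\underline{Part (i)}. By the isomorphism theorem for atomless standard probability spaces~\cite[Theorem~17.41]{Ke}, identify $(X,\mathbb P)$ with $[0,1]$ and Lebesgue measure. Let $\Theta_i=[0,1]$, let $T_0$ be the identity, and put $t:=\frac14\min\{s\rho-1,1\}$. For $k=0,1,2,3$, let
\[
Z_k:=\{\theta:\theta_j=T_k\theta_1\text{ for all }j\ne1\},
\]
and let $\mu_k$ be the law on $Z_k$ under which $\theta_1$ is uniform. The prior is
\[
\eta:=\frac1\rho\,\mu_0+\frac t\rho(\mu_1+\mu_2+\mu_3)+\Big(1-\frac{1+3t}\rho\Big)\mathrm{Leb}^n.
\]
Every component has uniform marginals, so we may take each belief to be the same mixture of the components' conditional distributions. Since $(1+3t)/\rho<s\le1$, the prior has full support and the singular mass is at most $s$. Each $Z_k$ is Lebesgue null. Also $\mu_k(Z_0)=0$ for $k\ge1$, because $\xi$ and $\xi\circ T_k$ are independent and atomless.

Let $\chi_1$ equal $1$ on $Z_0$, $-1$ on $(Z_1\cup Z_2\cup Z_3)\setminus Z_0$, and $0$ elsewhere. For $i\ne1$, let $\chi_i$ be the indicator of $Z_0$. In \eqref{eq:form}, take
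\[
L_i:=\rho\,\chi_i(\theta)\sum_{j\in C}P_{ij}b_j+\mathbf 1_{\{i=1\}}\,t\,\xi(\theta_1).
\]
Given a behavioral profile, let $f_j(\theta_j)$ be the mean of $b_j$ at $\theta_j$, and put $\bar f_i:=\sum_jP_{ij}f_j$. Then, almost everywhere,
\[
\ell_1=\bar f_1+tG(\bar f_1),\qquad\ell_i=\bar f_i\quad(i\in C\setminus\{1\}).
\]

Suppose that every $i\in C$ has ex ante regret at most $\varepsilon\sigma_iR_i^2$. Playing $b_i$ loses at least $\frac12\sigma_iR_i^2(b_i-\Pi(\ell_i))^2$. Jensen's inequality therefore gives
\[
e_i:=\E|f_i-\Pi(\ell_i)|\le\sqrt{2\varepsilon}.
\]
Regard all $f_i$ as functions on $X$, and put $d_i:=\E|f_i-f_1|$. Then $d_1=0$, and $d_i\le e_i+\sum_jP_{ij}d_j$ for $i\ne1$. Multiply by $\pi_i$, sum over $i\ne1$, and use $\pi P=\pi$. This yields
\[
\pi_1\E|\bar f_1-f_1|\le\pi_1\sum_jP_{1j}d_j\le\sum_{i\ne1}\pi_ie_i.
\]
Now Lemma~\ref{lem:tree}, applied to $\bar f_1$, gives
\[
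10^{-5}t\le\E|\bar f_1-\Pi(\ell_1)|\le\frac1{\pi_1}\sum_{i\in C}\pi_ie_i\le n\sqrt{2\varepsilon}.
\]
Hence $\varepsilon\ge3\cdot10^{-12}n^{-2}\min\{s\rho-1,1\}^2$.

To obtain polynomial utilities, approximate $\chi_i$ and $\xi$ in $L^1(\eta)$ by polynomials with values in $[-1,1]$ on $\Theta$. This is possible by the density of continuous functions and the Weierstrass theorem. The moduli are preserved. The ex ante utilities change by an arbitrarily small amount, uniformly over all behavioral profiles, and so do the regrets. The stated bound follows.

\underline{Part (ii)}. We use an irrational rotation, in the spirit of the ergodic examples in \cite{Si,He}. The singular part of the game will have a unique solution whose norm jumps when a parameter $m$ crosses zero. The remaining part will make $m$ respond to this norm with the opposite sign.

Let $\Theta_i$ be the closed unit disc in $\mathbb C$, let $\mathbb T$ be its boundary, and fix $\omega\in\mathbb T$ that is not a root of unity. Define the following laws on $\Theta$.
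\begin{itemize}
\item Under $\mu_0$, the type $\theta_1$ is uniform on $\mathbb T$. With probability $1/2$ each, all other types equal $\theta_1$ or all equal $\omega\theta_1$.
\item Under $\mu_k$, $k\in N$, the type $\theta_k$ is uniform on $\mathbb T$ and all other types are $0$.
\item The law $\mu_\infty$ is uniform on $\Theta$.
\end{itemize}
The prior is proportional to $s\mu_0+(1-s)\sum_{k\in N}\mu_k+\mu_\infty$, and it has full support. A type $\theta_i\in\mathbb T$ assigns probability $s$ to the component $\mu_0$ and probability $1-s$ to $\theta_{-i}=0$. Type $0$ assigns probability $1/(n-1)$ to each $\mu_k$ with $k\ne i$. All other types have uniform beliefs. Let $\nu_j$ be the average of the point mass at $0$ and the uniform laws on the circle and the disc. Then \eqref{eq:split} holds with $s_i=s$.

On $L^2(\mathbb T)$ with the uniform probability, put
\[
Uf(x):=\tfrac12(f(x)-f(\omega x)),\qquad U^*f(x)=\tfrac12(f(x)-f(\omega^{-1}x)),\qquad Q:=UU^*.
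\]
The operator $Q$ multiplies $x^q$ by $\lambda_q:=|1-\omega^q|^2/4\in[0,1)$. Hence
\begin{equation}\label{eq:strict}
\|Qf\|_2<\|f\|_2\qquad\text{for all }f\ne0.
\end{equation}
Fix $l\in C$ with $P_{1l}>0$, and put $\delta:=(1-s)P_{1l}/3$. The positive powers of $\omega$ are dense in $\mathbb T$, so there are integers $0<q_0<q_1<\cdots$ with $1-\lambda_{q_k}\le\delta2^{-k}$.

For $m\in[-1,1]$, define functions $g_m$ and $H_m$ on the disc as follows. Both vanish for $m\le0$. At $m=2^{-k}$, $k\ge0$,
\[
g_m(z):=\operatorname{Re}z^{q_k},\qquad H_m(z):=(1-\lambda_{q_k})\operatorname{Re}z^{q_k}.
\]
Between consecutive points $2^{-k}$, both are affine in $m$. Then $|g_m|\le1$, and $H_m=(I-Q)g_m$ on $\mathbb T$. Since $|H_{2^{-k}}|\le\delta2^{-k}$, the function $H_m(z)$ is $3\delta$-Lipschitz in $m$ on $[-1,1]$ and jointly continuous. By orthogonality,
\begin{equation}\label{eq:jump}
\|g_m\|_2^2\ge\tfrac14,\qquad\|U^*g_m\|_2^2\ge\tfrac{1-\delta}4\ge\tfrac18\qquad\text{for all }m>0.
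\end{equation}

Take a continuous $\chi:\mathbb C\to[-1,1]$ with $\chi(0)=1$ and $\chi(z)=-1$ for $|z|=|1-\omega|$. In \eqref{eq:form}, let
\begin{align*}
L_i:={}&\rho\sum_{j\in C}P_{ij}|\theta_i||\theta_j|\,\chi(\theta_i-\theta_j)\,b_j
+\mathbf 1_{\{i=1\}}\frac{|\theta_1|(1-|\theta_l|)}{1-s}H_{b_l}(\theta_1)\\
&+\mathbf 1_{\{i=l\}}\frac{1-|\theta_l|}2\sum_{j\in C}P_{lj}|\theta_j|\Big(\frac1{16}-b_j^2\Big).
\end{align*}
This function is continuous. Its Lipschitz constant in $b_j$ is at most
\[
P_{ij}\big(\rho|\theta_i||\theta_j|+|\theta_i|(1-|\theta_j|)+(1-|\theta_i|)|\theta_j|\big)\le\rho P_{ij}.
\]
So the game belongs to $\mathcal G$ and to the standard model.

Suppose that all ex ante regrets vanish at some behavioral profile. By strict concavity, the profile is pure and optimal almost everywhere. Let $f_i$ be player $i$'s scaled strategy restricted to $\mathbb T$. Let $m$ be the scaled action of player $l$ at type $0$, which is an atom. Since $s\rho=1$, almost everywhere on $\mathbb T$ we have
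\[
f_i=P_{i1}U^*f_1+\sum_{j\in C\setminus\{1\}}P_{ij}f_j\qquad(i\in C\setminus\{1\}).
\]
No projection appears because the right side lies in $[-1,1]$. By irreducibility, the restriction of $P$ to $C\setminus\{1\}$ has spectral radius below one. The only solution is therefore $f_i=U^*f_1$ for all these $i$. Player~1's condition becomes
\[
f_1=\Pi(Qf_1+H_m).
\]
The function $g_m$ solves the same equation, so $\|f_1-g_m\|_2\le\|Q(f_1-g_m)\|_2$. By \eqref{eq:strict}, $f_1=g_m$. Finally, optimality of player $l$ at type $0$ reads
\[
m=\Pi\Big(\frac1{2(n-1)}\sum_{j\in C}P_{lj}\Big(\frac1{16}-\|f_j\|_2^2\Big)\Big).
\]
If $m\le0$, all $f_j$ with $j\in C$ vanish and the right side is positive. If $m>0$, the right side is negative by \eqref{eq:jump}. Both cases are impossible. \epf

\section{Concluding Remarks}\label{se:end}

In strongly concave Bayesian games with Lipschitz cross effects, existence requires a contraction only on the part of the beliefs that has no density. Nonexpansiveness suffices when it holds for the whole game, but not when it holds for that part alone. Three questions remain. First, our converse concerns a common bound $s$, and we have not determined the exact region for unequal bounds $s_i$ under a common prior. Second, the constants in the two regret bounds are far apart, and we do not know whether the factor $n^{-2}$ can be removed. Third, it would be useful to know for which perturbations of the prior the stability estimates of \cite{SX} have an analogue for the equilibrium set when $\rho(SM)<1<\rho(M)$.

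\appendix
\section{Appendix}

\subsection{The weak topology on behavioral strategies}

A kernel $y_j\in\Y_j$ acts on $h\in L^1(\nu_j;C(\A_j))$ by $\iint h(\theta_j,a_j)\,y_j(da_j\mid\theta_j)\,\nu_j(d\theta_j)$. The weak topology on $\Y_j$ is the resulting weak$^*$ topology.

\begin{lemma}[Balder~{\cite[Section~2]{Ba}}]\label{lem:young}
Each $\Y_j$ is convex and compact. Let $h:\Theta_{-i}\times\A_{-i}\to\R$ be measurable in $\theta_{-i}$ and continuous in $a_{-i}$, with $\sup_{a_{-i}}|h|$ integrable under $\nu_{-i}$. Then
\[
y\mapsto\iint h(\theta_{-i},a_{-i})\prod_{j\ne i}y_j(da_j\mid\theta_j)\,\nu_{-i}(d\theta_{-i})
\]
is continuous on $\Y$.
\end{lemma}

Since the $\sigma$-algebras are countably generated, the spaces $L^1(\nu_j;C(\A_j))$ are separable. Hence $\Y$ is metrizable, and continuity on it may be checked along sequences.

\subsection{A continuous center in a finite-dimensional normed space}

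The constant $z/(z+1)$ in the following proof is Bohnenblust's~\cite{Bo}.

\begin{lemma}\label{lem:center}
For every norm on $\R^z$, there are $\gamma<1$ and a map $\cen$ on the nonempty compact subsets of $\R^z$, continuous in the Hausdorff metric, such that
\[
\cen K\in\co K\qquad\text{and}\qquad\max_{b\in K}\|\cen K-b\|\le\gamma\diam K.
\]
\end{lemma}

\pf Choose $\epsilon>0$ with $\gamma:=(1+\epsilon)z/(z+1)<1$. Adding a small multiple of the Euclidean norm gives a strictly convex norm $\|\cdot\|'$ with $\|\cdot\|\le\|\cdot\|'\le(1+\epsilon)\|\cdot\|$. Let $\cen K$ minimize $\max_{b\in K}\|a-b\|'$ over $a\in\co K$. The minimizer is unique: by strict convexity and compactness of $K$, the midpoint of two distinct minimizers would do strictly better. Berge's theorem then gives continuity.

For $b\in K$, consider the compact convex set
\[
\Big\{a\in\co K:\ \|a-b\|\le\tfrac z{z+1}\diam K\Big\}.
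\]
Any $z+1$ of these sets contain the average of the corresponding points $b$. By Helly's theorem, all of them have a common point. Comparing $\cen K$ with this point gives the bound. \epf

\end{document}
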